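# EpiBounce: Near-Optimal Dimension-Free Query Cost for Log-Concave Sampling with a Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sampling problems in learning combine a cheap $\mu$-strongly convex surrogate potential with an expensive convex loss that is $\zeta$-Lipschitz and possibly nonsmooth. The best known samplers without polynomial dependence on the dimension query the loss $\tilde O(\zeta^2/\mu)$ times. This is also the cost of the corresponding optimization problem, where acceleration is impossible. We show that sampling can nevertheless be accelerated. Our sampler, EpiBounce, follows the Hamiltonian dynamics of the surrogate and bounces off the graph of the loss. It reaches total variation error $\varepsilon$ with $\tilde O(1+\zeta/\sqrt\mu)$ value and subgradient queries. The bound is polylogarithmic in $1/\varepsilon$, has no dependence on the dimension, and requires neither smoothness nor a warm start. A lower bound for all randomized algorithms matches it up to logarithmic factors. The upper bound also bounds the number of rounds in federated posterior sampling.

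## 1 Introduction

In Bayesian, private and federated learning, one often needs a sample from
$$\pi(x)\propto \exp\big(-V(x)-h(x)\big),\qquad x\in\mathbb R^d. \tag{1}$$
Here $V$ is a known $\mu$-strongly convex *surrogate*, such as a prior, a regularizer, or the posterior of the data held by a server. The function $h$ is a convex loss. Two features make (1) difficult.

(i) *Nonsmoothness.* For hinge, absolute and max-type losses, the natural assumption is only that
$$|h(x)-h(y)|\le \zeta\|x-y\|. \tag{2}$$
Equivalently, the gradients of the true and surrogate potentials differ by at most $\zeta$.

(ii) *Query cost.* Each evaluation of $h$ takes a pass over a dataset or a round of communication. Since $d$ is large, we want the number of evaluations to be independent of $d$.

Existing samplers belong mostly to two families. *Diffusive methods*, such as Langevin Monte Carlo and the proximal sampler, tolerate nonsmoothness. The best of them take random steps of size $1/\zeta$ per direction, so they cross a target of width $1/\sqrt\mu$ in about $\zeta^2/\mu$ queries (Gopi et al., 2022). *Momentum methods* cross the target in time $1/\sqrt\mu$ in continuous time (Cao et al., 2023; Lu and Wang, 2022). Their known accelerated implementations use smoothness and depend on $d$.

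This leaves open whether $\zeta^2/\mu$ is the dimension-free complexity of (1). Optimization suggests that it is: in high dimension, minimizing $V+h$ to additive error one takes $\Theta(\zeta^2/\mu)$ subgradient queries (Nemirovski and Yudin, 1983). We show that the answer for sampling is $\tilde\Theta(\zeta/\sqrt\mu)$.

**Contributions.** We introduce EpiBounce and prove that it needs $\tilde O(1+\zeta/\sqrt\mu)$ queries (Theorem 4.1). This gives the same bound on communication rounds for federated sampling with convex Lipschitz losses (Corollary 4.2). We also prove that every randomized algorithm needs $\Omega(\min\{d,\zeta/\sqrt\mu\})$ queries (Theorem 5.1). Table 1 compares the rates.

**Table 1.** Queries to $h$ when $\zeta\ge\sqrt\mu$, up to logarithmic factors.

| Method/Analysis | Queries |
|---|---|
| *Earlier samplers* | |
| Subgradient Langevin (Durmus et al., 2019) | polynomial, including in $1/\varepsilon$ |
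| Proximal sampler (Gopi et al., 2022) | $\zeta^2/\mu$ |
| *This paper* | |
| EpiBounce (Theorem 4.1) | $\zeta/\sqrt\mu$ |
| Lower bound (Theorem 5.1) | $\min\{d,\zeta/\sqrt\mu\}$ |

### 1.1 Related Work

The closest result is that of Gopi et al. (2022), who obtain $\tilde O(\zeta^2/\mu)$ using the proximal sampler of Lee et al. (2021). They also prove near-optimality for a weaker oracle, which returns only values of random component functions. Later developments include Fan et al. (2023), Chen et al. (2026) and the composite sampler of Liu and Chewi (2026). To our knowledge, none improves the quadratic dependence on $\zeta$ in the dimension-free regime.

Federated Langevin and Hamiltonian methods (Deng et al., 2021; Liang et al., 2026) have dimension-dependent round bounds. Smoothness alone does not permit dimension-free query bounds: even well-conditioned targets need $\Omega(\log d)$ queries (OpenAI, 2026).

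EpiBounce is built from known moves. Lifting to an epigraph and reflecting off its boundary goes back to slice sampling (Neal, 2003). Correcting a surrogate flow by bounces appears in Vanetti et al. (2017) and Bierkens et al. (2020). Redrawing the normal velocity at a bounce appears in Michel et al. (2020). In federated optimization, Hou et al. (2022) start an accelerated method from a locally computed point whose error is $O(\zeta^2/\mu)$. Our initialization is the sampling analogue.

Differentiating the Wasserstein distance twice along a kinetic flow was used by Lu (2026) to prove accelerated entropy decay for exact continuous dynamics. Mitra et al. (2026) prove accelerated mixing for exact Hamiltonian Monte Carlo with random durations. We prove the inequality we need in Appendix E. Our contribution is a process that keeps this acceleration while seeing a nonsmooth $h$ only at the rings of a Poisson clock of rate $\tilde O(\zeta)$, even far from equilibrium.

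## 2 Setting

The surrogate $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed and $\mu$-strongly convex, and its domain has nonempty interior. The loss $h:\mathbb R^d\to\mathbb R$ is convex and satisfies (2). A *query* at $x$ returns $h(x)$ and $g(x)$, where $g$ is an arbitrary Borel selection of subgradients.

The algorithm knows $V,\mu,\zeta$, and computation involving only $V$ is free. In particular, it may sample from $e^{-V}$ and integrate the Hamiltonian flow of $V$. For $V=\mu\|x\|^2/2$, both have closed forms that take $O(d)$ operations. The goal is an output whose law is within $\varepsilon$ of $\pi$ in total variation (TV).

We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. The Laplace law has density $e^{-|u|}/2$. The Rayleigh law has density $re^{-r^2/2}$ on $r>0$ and mean $\bar r\approx1.25$.

By rescaling $x$ and increasing $\zeta$ if necessary, the algorithm and its analysis take
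$$\mu=1,\qquad \zeta\ge1.$$
They also take $\nabla V$ to be Lipschitz. Its Lipschitz constant never enters the query bound, and Appendix C removes this assumption.

## 3 The Epigraph Bounce (EpiBounce) Sampler

A one-dimensional example explains the design. Let $V(x)=x^2/2$ and $h(x)=\zeta x$. If we follow the flow of $V$ and account for $h$ by bounces, the velocity reverses about $\zeta$ times per unit time, and the motion is diffusive.

Now give the particle a height $s$ and apply gravity of strength $\zeta$. Let it bounce on the floor $s=h(x)/\zeta$. It still bounces about $\zeta$ times per unit time. However, a bounce changes only the velocity normal to the floor, so momentum along the floor survives.

In general, let $z=(x,s)\in\mathbb R^n$ with $n=d+1$, and define
$$\psi(z)=h(x)-\zeta s,\qquad U_0(z)=V(x)+\zeta s,\qquad U=U_0+2\psi_+=V+h+|\psi|.$$
Both $\psi$ and $U_0$ are convex. Under $\tilde\pi\propto e^{-U}$, the point $x$ has law $\pi$, and $\psi$ is an independent Laplace variable. The particle is below the floor when $\psi>0$.

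The vector $a(z)=(g(x),-\zeta)$ is a subgradient of $\psi$. For a velocity $v\in\mathbb R^n$ and a clipping level $\Lambda\ge5$, put
$$w=\frac{\langle v,a(z)\rangle}{\|a(z)\|},\qquad f(z)=2\|a(z)\|\,\mathbf 1\{\psi(z)>0\}\le3\zeta,\qquad m(w)=\min\{w_+,\Lambda\}.$$

> **Algorithm 1: EpiBounce**
>
> **Input:** clipping level $\Lambda$, number of epochs $E$.
>
> ▷ **Sample the surrogate.** Draw $x$ with density proportional to $e^{-V}$.
>
> ▷ **Run $E$ epochs**, each consisting of the following steps.
>
> 1. Query $h(x)$. Draw a Laplace variable $\psi$ and set $s=(h(x)-\psi)/\zeta$. Draw $v\sim N(0,I_n)$.
> 2. Draw a duration $\tau\in[0,3]$ with density $2(3-t)/9$.
> 3. Until time $\tau$, follow $\dot z=v$, $\dot v=-\nabla U_0(z)$. At each ring of a Poisson clock of rate $3\zeta\Lambda$, query the current $x$. With probability $f(z)m(w)/(3\zeta\Lambda)$, *bounce*: draw a Rayleigh variable $R$ and set $v\leftarrow v-(w+R)\,a(z)/\|a(z)\|$.
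> 4. Keep $x$ and discard $s$ and $v$.
>
> **Return** $x$.

The algorithm never searches for the time at which the particle meets the floor. Its query times do not depend on $h$.

## 4 Convergence of EpiBounce

**Theorem 4.1.** *In the setting of Section 2, let $\varepsilon\in(0,1/2]$ and $\bar\zeta=\max\{1,\zeta/\sqrt\mu\}$. With the parameters of Appendix C, the output of EpiBounce is within $\varepsilon$ of $\pi$ in total variation. The expected number of queries is*
$$O\!\left(\bar\zeta\,\log^{7/2}(\bar\zeta/\varepsilon)\right),$$
*where the implied constant is absolute.*

The proof has three parts.

First, clipping barely increases relative entropy (Lemma B.1). This needs an argument because, far from equilibrium, $w>\Lambda$ may be common. A fast particle then sinks too deep before it bounces. Its bounce discards its excess kinetic energy, which compensates for the error.

Second, an epoch contracts relative entropy down to a small constant (Lemma B.3). Every impulse is a nonnegative multiple of $-a(z)$. Convexity therefore bounds its effect on the transport distance by a difference of *values* of $\psi$. These values have order one, although $\|a\|$ has order $\zeta$.

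Third, constant accuracy from every start with bounded relative entropy can be amplified to accuracy $\varepsilon$ (Appendix C).

**Corollary 4.2 (Federated sampling).** *Suppose a server holds $V$, and $N$ clients hold convex losses $h_i:\mathbb R^d\to\mathbb R$ whose sum $h$ satisfies (2). Then (1) can be sampled to TV error $\varepsilon$ in $O(\bar\zeta\log^{7/2}(\bar\zeta/\varepsilon))$ expected rounds. In each round the server broadcasts one point, and each client returns one value and one subgradient.*

This follows because the sum of the replies answers one query. Convexity of $h$ is essential to our proof. We make no claim when $V+h$ is convex but $h$ is not.

## 5 Lower bounds

The lower bound allows arbitrary randomization and arbitrary computation between queries.

**Theorem 5.1.** *Let $k=\min\{d,\lfloor\zeta/(8\sqrt\mu)\rfloor\}\ge4$ and $V(x)=\mu\|x\|^2/2$. Suppose an algorithm has TV error at most $1/3$ for every convex $\zeta$-Lipschitz $h$ and every subgradient selection. Then its expected number of queries exceeds $k/16$ on some instance.*

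The proof is in Appendix D. Together, the two theorems determine the query complexity up to logarithmic factors whenever $d\ge\zeta/\sqrt\mu$. In the federated setting, the lower bound applies to protocols that learn the aggregate value and subgradient at one point per round.

# Appendices

## A Definitions and standard facts

We write $\mathsf H$ for differential entropy. We use the chain rule, convexity, weak lower semicontinuity and data processing for KL divergence, as well as Pinsker's inequality. We also use the following facts.

**(F1) Donsker–Varadhan.** $\mathbb E_\alpha\phi\le \mathrm{KL}(\alpha\|\beta)+\log\mathbb E_\beta e^\phi$.

**(F2) Talagrand and Herbst.** If $\beta$ is $1$-strongly log-concave, then $W_2^2(\alpha,\beta)\le2\,\mathrm{KL}(\alpha\|\beta)$. Moreover, for $L$-Lipschitz $\phi$,
$$|\mathbb E_\alpha\phi-\mathbb E_\beta\phi|\le L\sqrt{2\,\mathrm{KL}(\alpha\|\beta)},\qquad \log\mathbb E_\beta e^{\phi-\mathbb E_\beta\phi}\le L^2/2.$$

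**(F3) Optimal transport** (Brenier's theorem; McCann, 1997). For densities $\alpha,\beta$ with finite second moments, the $W_2$-optimal map is $\nabla\varphi$ for a convex $\varphi$. Its almost-everywhere Hessian satisfies $\alpha=\beta(\nabla\varphi)\det\nabla^2\varphi$, $\alpha$-almost everywhere. The distributional Hessian of $\varphi$ is $\nabla^2\varphi$ plus a positive semidefinite singular measure.

**(F4) Characteristics** (Ambrosio et al., 2008, Proposition 8.1.8). Let a weakly continuous curve of probability densities solve $\partial_t\rho+\operatorname{div}(\rho u)=0$ on $[0,T]$. Suppose $u$ is $C^1$ and $\iint\|u\|\rho<\infty$. Then the solution of $\dot Y_t=u(t,Y_t)$ with $Y_0\sim\rho_0$ exists on $[0,T]$ almost surely, and $Y_t\sim\rho_t$.

## B Proofs for one epoch

Let $\mathcal P$ be the Markov kernel on $\mathbb R^d$ given by one epoch. Let $(z_t,v_t)_{0\le t\le3}$ be the process in step 3, run to time $3$ from $x_0\sim\alpha$. Denote its law at time $t$ by $\nu_t$. Put
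$$\Pi=\tilde\pi\otimes N(0,I_n),\qquad \delta=\zeta e^{-\Lambda^2/2}.$$
The chain rule gives
$$\mathrm{KL}(\nu_t\|\Pi)=\Delta_t+k_\psi(t)+k_v(t), \tag{3}$$
where
$$\begin{aligned}
\Delta_t&=\mathrm{KL}(\mathrm{law}(x_t)\,\|\,\pi),\\
k_\psi(t)&=\mathbb E\,\mathrm{KL}(\mathrm{law}(\psi(z_t)\mid x_t)\,\|\,\text{Laplace}),\\
k_v(t)&=\mathbb E\,\mathrm{KL}(\mathrm{law}(v_t\mid z_t)\,\|\,N(0,I_n)).
\end{aligned}$$
Step 1 ensures $k_\psi(0)=k_v(0)=0$.

Throughout, assume that $\Delta_0<\infty$ and that $\alpha$ has compact support. All moments of $(z_t,v_t)$ are then bounded on $[0,3]$. Inde, the flow is globally Lipschitz, the clock has a fixed rate, and a bounce adds at most $R^2$ to $\|v\|^2$.

The resulting bounds (4) and (6) on $\mathrm{KL}(\alpha\mathcal P\|\pi)$ extend to all $\alpha$. To see this, condition $\alpha$ on growing balls and use lower semicontinuity.

### B.1 The effect of clipping

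**Lemma B.1.** *For $t\le3$, we have $1+\mathrm{KL}(\nu_t\|\Pi)\le e^{\delta t}(1+\Delta_0)$. Consequently,*
$$1+\mathrm{KL}(\alpha\mathcal P\|\pi)\le e^{3\delta}\big(1+\mathrm{KL}(\alpha\|\pi)\big). \tag{4}$$

*Proof.* We compare the process with one running backward in time, as in fluctuation theorems (Crooks, 1999). Define
$$\theta(w)=(w/\Lambda-1)_+,\qquad I=\int_0^\infty m(w)e^{\theta(w)-w^2/2}\,dw.$$
Then $m(w)(1+\theta(w))=w_+$. Splitting the integral at $\Lambda$ gives
$$I\le1-e^{-\Lambda^2/2}+\frac{\Lambda e^{-\Lambda^2/2}}{\Lambda-1/\Lambda}\le1+\tfrac13e^{-\Lambda^2/2}.$$

Consider a path on $[0,t]$ with finitely many bounces. At bounce $j$, let the normal velocity change from $w_j>0$ to $w_j'<0$, and let $f_j$ be the value of $f$.

For fixed bounce times, the path can be parametrized by $(z_0,v_0,(w_j')_j)$ or by $(z_t,v_t,(w_j)_j)$. The change of parameters preserves Lebesgue measure. It is a composition of Hamiltonian flows and swaps of $w_j$ with $w_j'$, and each swap is orthogonal for fixed position.

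Started from $\Pi$, the process has path density
$$p=\Pi(z_0,v_0)\,e^{-\int_0^t f\,m(w)}\prod_j f_j\,m(w_j)\,|w_j'|\,e^{-w_j'^2/2}.$$
Define also
$$q=\Pi(z_t,v_t)\,e^{-I\int_0^t f\,w_-}\prod_j f_j\,|w_j'|\,m(w_j)\,e^{\theta(w_j)-w_j^2/2}.$$
This is the path density of a process that starts from $\Pi$ at time $t$ and follows the flow backward. It jumps at rate $Ifw_-$ to a normal velocity with density $m(w)e^{\theta(w)-w^2/2}/I$. Since $q$ counts only paths with finitely many jumps, its marginal at time $t$ is at most $\Pi$.

Between bounces, $U_0+\|v\|^2/2$ is constant. By the chain rule for convex functions, $2\psi_+$ has time derivative $fw$ almost everywhere. Hence
$$\log\frac{\Pi(z_0,v_0)}{\Pi(z_t,v_t)}=\int_0^tfw+\sum_j\frac{w_j'^2-w_j^2}{2},$$
and therefore
$$\log\frac pq=\int_0^t f\,\big(w-m(w)+Iw_-\big)-\sum_j\theta(w_j).$$

Now take expectations for the process started from $\nu_0$. Bounces occur at rate $fm(w)$, so $\mathbb E\sum_j\theta(w_j)=\mathbb E\int_0^t fm(w)\theta(w)$. Thus
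$$\mathbb E\log\frac pq=(I-1)\,\mathbb E\int_0^tfw_-\le\delta\,\mathbb E\int_0^tw_-.$$
Data processing, which also holds for a sub-probability reference measure, gives
$$\mathrm{KL}(\nu_t\|\Pi)\le\Delta_0+\delta\int_0^t\mathbb E_{\nu_r}w_-\,dr.$$
In particular, the left side is bounded on $[0,3]$.

Under $\Pi$, the variable $w$ is standard normal, so (F1) gives $\mathbb E_{\nu_r}w_-\le\mathrm{KL}(\nu_r\|\Pi)+1$. Grönwall's inequality proves the first claim. Equation (3) and convexity give (4). ∎

### B.2 The effect of the bounces

The expected rate of change of the velocity is
$$A(z,v)=-\nabla U_0(z)-b(z,v)\,a(z),\qquad b(z,v)=2\,\mathbf 1\{\psi(z)>0\}\,m(w)(w+\bar r)\ge0. \tag{5}$$

**Lemma B.2.** *Fix $t$ and omit it from the notation. Let $y\sim\tilde\pi$ be conditionally independent of $v$ given $z$. Then*
$$\mathbb E\langle A,z-y\rangle\le\mathbb EU(y)-\mathbb EU(z)+1.5\cdot10^6\Lambda^2k_v+4k_\psi+0.002.$$

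*Proof.* Let $\bar b=\mathbb E[b\mid z]$. It is nonnegative and vanishes unless $\psi(z)>0$. Convexity of $U_0$ and $\psi$ gives
$$\mathbb E\langle A,z-y\rangle\le\mathbb E[U_0(y)-U_0(z)]+\mathbb E\big[\bar b\,(\psi_+(y)-\psi_+(z))\big].$$
Put $\chi=|\bar b-2|\,\mathbf 1\{\psi(z)>0\}$. Then $\bar b\,\psi_+(y)\le(2+\chi)\psi_+(y)$, and
$$\bar b\,\psi_+(z)\ge\bar b\min\{\psi_+(z),8\}\ge2\psi_+(z)-2(\psi(z)-8)_+-8\chi.$$
Since $\mathbb E\psi_+(y)^2=1$, Cauchy–Schwarz yields
$$\mathbb E\langle A,z-y\rangle\le\mathbb EU(y)-\mathbb EU(z)+9\|\chi\|_{L^2}+2\,\mathbb E(\psi(z)-8)_+.$$

*The term with $\chi$.* For a standard normal $G$, we have $2\mathbb E[G_+(G+\bar r)]=2$. Replacing $G_+$ by $m(G)$ lowers this by at most
$$4\,\mathbb E[G(G-\Lambda)_+]=4\Pr(G>\Lambda)\le2e^{-\Lambda^2/2}.$$
The function $w\mapsto2m(w)(w+\bar r)$ is $6\Lambda$-Lipschitz. Applying (F2) conditionally on $z$ gives
$$9\|\chi\|_{L^2}\le54\Lambda\sqrt{2k_v}+18e^{-\Lambda^2/2}\le1.5\cdot10^6\Lambda^2k_v+0.001+18e^{-\Lambda^2/2}.$$

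*The tail term.* Under the Laplace law, $\mathbb Ee^{(\psi-8)_+/2}=1+e^{-8}/2$. By (F1),
$$2\,\mathbb E(\psi(z)-8)_+\le4k_\psi+2e^{-8}.$$
As $\Lambda\ge5$, the additive constants total less than $0.002$. ∎

### B.3 Contraction

Set $B=2\cdot10^6\Lambda^2$ and $c=1/(2B+2)$.

**Lemma B.3.** *If $B(e^{3\delta}-1)\le0.001$, then*
$$\mathrm{KL}(\alpha\mathcal P\|\pi)\le(1-c)\,\mathrm{KL}(\alpha\|\pi)+0.006\,c. \tag{6}$$

*Proof.* We smooth the position, for the analysis only. Let $\xi$ be independent of the process, with density proportional to $\exp(-\sqrt{1+\|\xi\|^2})$. For $\eta\in(0,1)$, let $\rho_t$ be the density of $\tilde z_t=z_t+\eta\xi$. Let $y_t\sim\tilde\pi$ be the image of $\tilde z_t$ under the optimal transport map, and set
$$W(t)=\tfrac12W_2^2(\rho_t,\tilde\pi).$$
Lemma E.1 shows that $W$ is semiconcave, that $W'(0+)\le0$, and that for almost every $t$,
$$W''(t)\le2k_v(t)+\mathsf H(\rho_t)-\mathsf H(\tilde\pi)+\mathbb E\langle A(z_t,v_t),z_t-y_t\rangle. \tag{7}$$

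The variable $y_t$ satisfies the hypothesis of Lemma B.2. Also,
$$\mathsf H(\rho_t)-\mathsf H(\tilde\pi)+\mathbb EU(y_t)-\mathbb EU(\tilde z_t)=-\mathrm{KL}(\rho_t\|\tilde\pi),$$
and $\mathbb EU(\tilde z_t)-\mathbb EU(z_t)=O(\eta)$ uniformly in $t$. Hence
$$W''(t)\le-\mathrm{KL}(\rho_t\|\tilde\pi)+B\big(k_v(t)+k_\psi(t)\big)+0.002+O(\eta).$$

Semiconcavity gives $0\le W(3)\le W(0)+\int_0^3(3-t)W''(t)\,dt$. We multiply by $2/9$ and let $\eta\to0$.

Lower semicontinuity and data processing give $\liminf_{\eta\to0}\mathrm{KL}(\rho_t\|\tilde\pi)\ge\Delta_t$. To bound $W(0)$, couple $\alpha$ and $\pi$ optimally and use the same Laplace variable on both sides. The heights then differ by at most the distance between the two points in $\mathbb R^d$. By (F2),
$$\lim_{\eta\to0}W(0)\le W_2^2(\alpha,\pi)\le2\Delta_0.$$
Fatou's lemma now yields, with expectations over the duration $\tau$,
$$\mathbb E\Delta_\tau\le\tfrac49\Delta_0+B\,\mathbb E[k_v(\tau)+k_\psi(\tau)]+0.002.$$

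By (3) and Lemma B.1,
$$k_v(t)+k_\psi(t)\le\Delta_0-\Delta_t+(e^{3\delta}-1)(1+\Delta_0).$$
Substituting gives $(B+1)\,\mathbb E\Delta_\tau\le(B+\tfrac12)\Delta_0+0.003$. Finally, $\mathrm{KL}(\alpha\mathcal P\|\pi)\le\mathbb E\Delta_\tau$ by convexity. ∎

## C Proofs for EpiBounce

*Proof of Theorem 4.1.*

**Parameters.** Set
$$\Lambda^2=c_0\log(\zeta/\varepsilon),\qquad D=\zeta^2+4/\varepsilon,$$
$$M=\lceil c^{-1}\log(250D)\rceil,\qquad E=M\big(1+\lceil\log_2(1/\varepsilon)\rceil\big).$$
For a large enough absolute constant $c_0$, we have $\Lambda\ge5$ and $\delta M\le10^{-4}\varepsilon^2$. Since $M\ge B$, Lemma B.3 applies.

Let $\mathcal K=\mathcal P^M$. Iterating (6) shows that
$$\mathrm{KL}(\alpha\|\pi)\le D\quad\Longrightarrow\quad\mathrm{KL}(\alpha\mathcal K\|\pi)\le0.01\ \text{ and }\ \mathrm{TV}(\alpha\mathcal K,\pi)\le\tfrac18. \tag{8}$$
Iterating (4) gives $\mathrm{KL}(\pi\mathcal K\|\pi)\le e^{3\delta M}-1$. By Pinsker's inequality,
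$$\mathrm{TV}(\pi\mathcal K,\pi)\le\varepsilon/4. \tag{9}$$

**Initialization.** Let $\alpha_0\propto e^{-V}$. By (F2),
$$\mathrm{KL}(\alpha_0\|\pi)=\mathbb E_{\alpha_0}h+\log\mathbb E_{\alpha_0}e^{-h}\le\zeta^2/2.$$
Thus $\alpha_j=\alpha_0\mathcal K^j$ satisfies $\mathrm{KL}(\alpha_j\|\pi)\le0.01$ for every $j\ge1$.

**Amplification.** Let $j\ge1$ and $\varepsilon_j=\mathrm{TV}(\alpha_j,\pi)$. If $\varepsilon_j\le\varepsilon/2$, then (9) gives $\varepsilon_{j+1}\le3\varepsilon/4$.

Otherwise, use the Jordan decomposition to write
$$\alpha_j-\pi=\varepsilon_j(\beta^+-\beta^-),$$
with probability measures $\beta^+\le\alpha_j/\varepsilon_j$ and $\beta^-\le\pi/\varepsilon_j$. Then $\mathrm{KL}(\beta^-\|\pi)\le\log(1/\varepsilon_j)\le D$. Since $u\log u\ge-1/e$,
$$\mathrm{KL}(\beta^+\|\pi)\le\log\frac1{\varepsilon_j}+\frac1{\varepsilon_j}\int\Big(\log\frac{d\alpha_j}{d\pi}\Big)_+d\alpha_j\le\log\frac1{\varepsilon_j}+\frac{0.01+1/e}{\varepsilon_j}\le\frac2{\varepsilon_j}\le D.$$
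Applying (8) to both $\beta^+$ and $\beta^-$, and then using (9), gives
$$\varepsilon_{j+1}\le\varepsilon_j\,\mathrm{TV}(\beta^+\mathcal K,\beta^-\mathcal K)+\varepsilon/4\le\varepsilon_j/4+\varepsilon/4.$$
In both cases $\varepsilon_{j+1}\le\max\{\varepsilon_j/2,\varepsilon\}$. The error after $E$ epochs is therefore at most $\varepsilon$.

**Query count.** An epoch makes at most $1+9\zeta\Lambda$ queries in expectation. Since $E=O(\log^3(\zeta/\varepsilon))$, the total is $O(\zeta\log^{7/2}(\zeta/\varepsilon))$.

**Nonsmooth surrogates.** Write $V=\|x\|^2/2+J$ with $J$ closed and convex. Let $V_\lambda$ be obtained by replacing $J$ with its Moreau envelope of parameter $\lambda$. Then $V_\lambda$ is $1$-strongly convex, has Lipschitz gradient, and increases pointwise to $V$ as $\lambda\downarrow0$.

Because $|h(x)-h(0)|\le\zeta\|x\|$, this replacement changes the target in TV by at most
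$$\frac{\int e^{\zeta\|x\|}\,(e^{-V_\lambda}-e^{-V})\,dx}{\int e^{-\zeta\|x\|}\,e^{-V}\,dx}.$$
This quantity does not depend on $h$, and it tends to zero by dominated convergence. Choose $\lambda$ to make it at most $\varepsilon/2$, and run the algorithm with $V_\lambda$ and accuracy $\varepsilon/2$. ∎

## D Lower Bound

*Proof of Theorem 5.1.* Rescale so that $\mu=1$. We use the classical maximum of signed coordinates, with the string-guessing argument of Braun et al. (2017). For uniform $\sigma\in\{\pm1\}^k$, define
$$h_\sigma(x)=\zeta\max\{0,\sigma_1x_1,\dots,\sigma_kx_k\},\qquad O_\sigma=\{x:\sigma_ix_i<0\text{ for all }i\le k\}.$$

**The target concentrates on $O_\sigma$.** The standard normal distribution function satisfies $\Phi(t)\le e^t/2$ for $t\ge0$. Hence
$$\mathbb E_{N(0,I)}e^{-h_\sigma}=\int_0^\infty\zeta e^{-\zeta t}\Phi(t)^k\,dt\le2^{-k}\frac{\zeta}{\zeta-k}.$$
Since $h_\sigma=0$ on $O_\sigma$, the target gives this set mass at least $1-k/\zeta\ge7/8$.

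**Queries reveal few signs.** At a query $x$, the oracle scans the indices $i\le k$ in decreasing order of $|x_i|$, breaking ties by index. At the first index with $\sigma_ix_i\ge0$, it returns the value $\zeta|x_i|$ and the subgradient $\zeta\sigma_ie_i$. If there is no such index, it returns zero for both. These answers are valid.

Give the algorithm every sign that is scanned. Conditionally on the history, unscanned signs remain independent and uniform. Each newly scanned sign ends the scan with probability at least $1/2$. A query therefore reveals at most two new signs in conditional expectation.

Suppose the expected number of queries is at most $k/16$. By Markov's inequality, more than $k/2$ signs are revealed with probability at most $1/4$. When at most $k/2$ are revealed, the output lies in $O_\sigma$ with conditional probability at most $2^{-k/2}\le1/4$.

So for some $\sigma$, the output lies in $O_\sigma$ with probability at most $1/2$. Its TV error is then at least $3/8>1/3$. ∎

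## E Technical Lemma

**Lemma E.1.** *In the notation of the proof of Lemma B.3, $W$ is semiconcave on $[0,3]$, $W'(0+)\le0$, and (7) holds for almost every $t$.*

*Proof.* Constants used only for integrability may depend on $n$, $\eta$ and the instance.

**Moment equations.** By Lemma B.1, each $\nu_t$ has a density. The law $\nu_{t'}$ is within TV distance $3\zeta\Lambda|t'-t|$ of the image of $\nu_t$ under the Hamiltonian flow for time $t'-t$. That flow acts continuously on $L^1$, so $t\mapsto\nu_t$ is continuous in TV. With the moment bounds, expectations of measurable functions of polynomial growth are continuous in $t$.

Let $K$ be the density of $\eta\xi$. It is smooth and positive, has bounded derivatives, and satisfies $\|\nabla K\|\le K/\eta$. Define functions of $(t,\tilde z)$ by
$$u=\mathbb E[v_t\mid\tilde z_t=\tilde z],\qquad\Sigma=\operatorname{Cov}(v_t\mid\tilde z_t=\tilde z),\qquad\bar A=\mathbb E[A(z_t,v_t)\mid\tilde z_t=\tilde z].$$
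Apply Dynkin's formula to $K(\tilde z-z_t)$ and $v_tK(\tilde z-z_t)$. This shows that $\rho$ and $u$ are $C^1$, and that
$$\partial_t\rho+\operatorname{div}(\rho u)=0,\qquad\partial_t(\rho u)+\operatorname{div}\big(\rho(uu^\top+\Sigma)\big)=\rho\bar A.$$
Consequently,
$$\Gamma:=\partial_tu+(u\cdot\nabla)u=\bar A-\rho^{-1}\operatorname{div}(\rho\Sigma).$$
The bound on $\nabla K$ gives $\|\Gamma\|\le\mathbb E[\|A\|+C\|v_t\|^2\mid\tilde z_t=\tilde z]$ for a finite constant $C$.

**Upper support functions.** By (F4), there is a process $Y_t\sim\rho_t$ with $\dot Y_t=u(t,Y_t)$. Its paths are $C^2$, with $\ddot Y_t=\Gamma(t,Y_t)$. All moments of $Y_t,\dot Y_t,\ddot Y_t$ are bounded on $[0,3]$.

Fix $t$, and let $\nabla\varphi$ be the optimal map from $\rho_t$ to $\tilde\pi$. The function
$$\omega_t(r)=\tfrac12\mathbb E\|Y_r-\nabla\varphi(Y_t)\|^2$$
satisfies $\omega_t\ge W$ and $\omega_t(t)=W(t)$. By the moment bounds, it is $C^2$, with first and second derivatives bounded uniformly in $r$ and $t$.

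Thus $W=\inf_t\omega_t$ is Lipschitz and semiconcave, and $W''(t)\le\omega_t''(t)$ almost everywhere. Since $v_0$ is centered and independent of $z_0$, we have $u(0,\cdot)=0$. Hence $W'(0+)\le\omega_0'(0)=0$.

**The second derivative.** Differentiating twice gives
$$\omega_t''(t)=\mathbb E\|u\|^2+\mathbb E\langle A,\tilde z_t-y_t\rangle-\int\big\langle\operatorname{div}(\rho_t\Sigma),\,\tilde z-\nabla\varphi(\tilde z)\big\rangle\,d\tilde z.$$
In the middle term, $\tilde z_t$ can be replaced by $z_t$, because $\xi$ is independent and centered.

Integrate the last term by parts against smooth cutoffs increasing to one. The cutoff errors vanish, since $\mathbb E[\|\Sigma\|(\|\tilde z_t\|+\|y_t\|)]<\infty$. By (F3) and $\Sigma\succeq0$, the singular part of the Hessian of $\varphi$ contributes a nonpositive amount. Therefore
$$\omega_t''(t)\le\mathbb E\big[\|u\|^2+\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla^2\varphi)\big]+\mathbb E\langle A,z_t-y_t\rangle.$$

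We bound the first expectation using three facts. Applying $\lambda\ge1+\log\lambda$ to the eigenvalues of $\Sigma^{1/2}\nabla^2\varphi\,\Sigma^{1/2}$ gives
$$\operatorname{tr}(\Sigma\nabla^2\varphi)\ge n+\log\det\Sigma+\log\det\nabla^2\varphi.$$
By (F3),
$$\mathbb E\log\det\nabla^2\varphi=\mathsf H(\tilde\pi)-\mathsf H(\rho_t).$$
Finally, the Gaussian maximizes entropy for a given covariance, so
$$\mathbb E\big[\|u\|^2+\operatorname{tr}\Sigma-n-\log\det\Sigma\big]\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_t\mid\tilde z_t)\,\|\,N(0,I_n)\big)\le2k_v(t).$$
The last inequality uses convexity of KL and the conditional independence of $v_t$ and $\tilde z_t$ given $z_t$. Combining these three displays proves (7). ∎
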